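# Reinforcement Learning in a Prisoner's Dilemma with Random Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine the long-run play of two memoryless, undiscounted Q-value learners in a prisoner's dilemma with random payoffs, as experimentation vanishes. Payoffs and Q-values lie on a finite grid, and the extreme payoffs satisfy conditions that hold for independent or common additive shocks of any size. For all monotone updating rules and all experimentation rules whose cost is nondecreasing in the Q-value gap, I give the exponential order of the frequency of every action profile in closed form. Under logit choice, additive noise favors cooperation, and enough noise makes the learning rates irrelevant. For wide independent noise, I also characterize the outcomes of logit learners in two-player games with many actions that have a strict equilibrium in the actions most harmful to the opponent. This covers linear differentiated Bertrand competition at prices no lower than the Nash price.

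## 1. Introduction

Q-learning is designed to estimate the value of actions with random rewards, and pricing algorithms face random demand. The exact long-run characterizations that I know for interacting Q-learners nevertheless assume deterministic payoffs. This paper gives one for random payoffs.

The starting point is Dolgopolov (2021, 2024), who builds on Waltman and Kaymak (2007, 2008). In a deterministic prisoner's dilemma, he finds that ε-greedy learners defect, while logit learners cooperate when an inequality between payoffs and learning rates holds. A sufficiently slow learner always prevents cooperation.

My main result, Proposition 2, extends this characterization to finitely supported random payoffs satisfying Assumptions 1 and 2 below. A single formula covers asymmetric games, all monotone updating rules and all nondecreasing gap-based experimentation costs. It also gives the rate at which each unstable profile disappears.

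For an illustration, take payoffs $S<P<R<T$, identical logit Q-learners with learning rate $\alpha$, and independent or common additive shocks with range $\sigma$. On fine grids the players cooperate if

$$\Delta=2(P-S)-(R-P)+\sum_{l\ge1}\big((1-\alpha)^l(R-S)-(R-P)-\sigma\big)^+ \tag{1}$$

is negative, and defect if it is positive. The sum vanishes once $\sigma\ge P-S$. If also $R-P>2(P-S)$, the players cooperate however slowly they learn. Without noise, Proposition 2 corrects the threshold in Dolgopolov (2021). I have not had access to the text of the journal version and make no claim about its formula.

Dolgopolov (2021) leaves differentiated Bertrand competition open. Xu and Zhao (2026) prove that ε-greedy learners, with discounting, select the Nash equilibrium in Bertrand-style games, and they report a companion extension to Cournot and smooth Bertrand games. They explicitly exclude logit choice with more than two actions. Liu, Xu and Zhao (2026) obtain cooperation from one period of memory. Proposition 3 treats logit choice with many actions at every learning rate, under Assumption 1 and wide independent noise. In the linear Bertrand duopoly it yields an explicit price.

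Several ingredients are borrowed. The importance of worst payoffs for learners who update only the chosen action appears in Sarin and Vahid (1999) and in the hot stove effect of Denrell and March (2001). Colliard, Foucault and Lovo (2022) link higher markups to profit variance in simulations. The framework is stochastic stability (Freidlin and Wentzell, 1984; Young, 1993), and the accounting for intermediate states is that of Ellison's (2000) modified costs. My return property plays the role of the "getting closer" lemmas of Newton and Sawa (2015) and Dolgopolov (2021).

Section 2 describes the model and Section 3 proves general bounds. Sections 4 and 5 apply them to the prisoner's dilemma and to larger games.

## 2. Preliminaries

There are two players, and $j$ denotes the opponent of $i$. Each has a finite action set containing a non-cooperative action $N$. Every period a pair of payoffs is drawn afresh from a finitely supported distribution that depends on the action profile. Let $\underline\pi_i(b,b')$ and $\bar\pi_i(b,b')$ be the worst and best payoffs of $i$ from playing $b$ against $b'$. Put $P_i=\underline\pi_i(N,N)$.

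**Assumption 1.**

(i) At every profile, the pair of worst payoffs and the pair of best payoffs each have positive probability.

(ii) $\underline\pi_i(b,b')\ge\underline\pi_i(b,N)$ and $\bar\pi_i(b,b')\ge\bar\pi_i(b,N)$ for all $i,b,b'$.

(iii) $\underline\pi_i(b,N)<P_i$ for all $i$ and $b\ne N$.

Thus $N$ is the action that harms the opponent most, and $(N,N)$ is a strict equilibrium in worst payoffs. Assumption 1 is maintained throughout.

### 2.1. Unperturbed dynamics

Player $i$ keeps a value $Q_i^b$ for each action $b$, on a finite grid that contains all her payoffs. A *state* $g$ lists the values of both players. After playing $b$ and receiving $r$, player $i$ replaces $Q_i^b$ by the grid point $U_i(Q_i^b,r)$. Her other values are unchanged.

The map $U_i$ is nondecreasing in both arguments and satisfies $U_i(r,r)=r$. For $q\ne r$, the value $U_i(q,r)$ lies weakly between $q$ and $r$ and differs from $q$. Q-learning is the case in which $(1-\alpha_i)q+\alpha_ir$, with $\alpha_i\in(0,1]$, is rounded to the grid in the direction of $r$.

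An action with the highest value is *greedy*. Without experimentation only greedy actions are played.

### 2.2. Perturbed dynamics

For $\beta>0$ the players choose independently, with positive probabilities $p_{i,\beta}(b\mid g)$ satisfying

$$\lim_{\beta\to0}-\beta\log p_{i,\beta}(b\mid g)=c_i\big(\max_{b'}Q_i^{b'}-Q_i^b\big).$$

The cost function $c_i$ is nondecreasing, with $c_i(0)=0$ and $c_i(d)>0$ for $d>0$. Logit choice at temperature $k_i\beta$ has $c_i(d)=d/k_i$. The ε-greedy rule with $\varepsilon_i=k_ie^{-1/\beta}$ has $c_i(d)=1$ for $d>0$.

Suppose each $b\neq N$ is played many times against $N$, and then $(N,N)$ is played many times, always with worst payoffs. From any state this leads to the state with $Q_i^b=\underline\pi_i(b,N)$ for all $i,b$. The chain therefore has a single recurrent class $X$, which does not depend on the choice rules. All states below belong to $X$. By Assumption 1(ii) they satisfy

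$$Q_i^b\ge\underline\pi_i(b,N),\qquad\text{and in particular}\qquad Q_i^N\ge P_i. \tag{2}$$

Let $\mu_\beta$ be the stationary distribution. By the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.1), $\mu_\beta(g)$ is proportional to the sum, over spanning trees directed toward $g$, of the product of the transition probabilities on the edges. Hence

$$I(g)=\lim_{\beta\to0}-\beta\log\mu_\beta(g)$$

exists, is finite and has minimum zero. It depends on the choice rules only through the finitely many costs involved, and it is continuous in them.

**Definition 1.** A *move* consists of a state $g$, a profile $a$ and a payoff pair that is possible at $a$. Its *cost* is the sum of the costs of $a_1$ and $a_2$ at $g$. Its *weight* is $I(g)$ plus its cost. Let $\rho(a)$ be the least weight of a move with profile $a$. The profile is *stable* if $\rho(a)=0$.

The weight of a move does not depend on its payoffs. A move of weight $w$ has stationary probability $\exp(-(w+o(1))/\beta)$. So, from any initial state, the long-run frequency of $a$ is almost surely

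$$\exp\big(-(\rho(a)+o(1))/\beta\big).$$

Under the logit and ε-greedy rules, each choice probability is asymptotic to a positive constant times $\exp(-\text{cost}/\beta)$. The tree theorem then also gives every stable profile a positive limiting frequency.

## 3. General results

### 3.1. Balance of flows

Call a move *greedy* if both actions are greedy, and an *$N$-move* if at least one player plays $N$. The first three parts of the next lemma are standard. The observation behind the fourth is also used by Liu, Xu and Zhao (2026, Lemma 2).

**Lemma 1.**

(i) A move of weight $w$ ends at a state with $I\le w$. Greedy moves that follow it therefore have weight at most $w$.

(ii) For a nonempty proper subset $Y\subset X$, the lightest move entering $Y$ and the lightest move leaving $Y$ have the same weight, denoted $\Phi(Y)$.

(iii) Every move lies on a closed path that contains no heavier move.

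(iv) If $a$ is stable, there is a state with $I=0$ at which $a$ is greedy and $Q_i^{a_i}=\underline\pi_i(a_i,a_j)$ for both players.

*Proof.* The stationary probability of a state is at least that of any move ending there, and the stationary flows into and out of $Y$ are equal. This gives (i) and (ii).

For (iii), take a move of weight $w$. Let $Y$ be the set of states reachable from its end by moves of weight at most $w$. No such move leaves $Y$, so by (ii) none enters. The given move therefore starts in $Y$.

For (iv), consider the sum of a player's values minus their maximum. Playing a greedy action never raises this quantity, and it lowers it if the action ceases to be greedy. A move of weight zero lies on a closed path of greedy moves by (iii), so its profile remains greedy after it. Thus $a$ can be repeated at weight zero, with worst payoffs, until its values equal those payoffs. ∎

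**Definition 2.** A *rest state* has $Q_i^N=P_i>Q_i^b$ for both players and all $b\ne N$. The process has the *return property* if, whenever an $N$-move of weight $w$ starts at $g$, some path from $g$ with all weights at most $w$ ends at a rest state.

That rest state has $I\le w$. Let $\nu$ be the least weight of an $N$-move. The return property implies $\rho(N,N)=\nu$.

### 3.2. Stable profiles

Fix a profile $a$ with $a_1,a_2\ne N$. Write

$$S_i=\underline\pi_i(a_i,N),\quad \bar S_i=\bar\pi_i(a_i,N),\quad R_i=\underline\pi_i(a_i,a_j),\quad \bar R_i=\bar\pi_i(a_i,a_j).$$

Throughout this subsection I assume that the return property holds, that both $c_i$ are strictly increasing, and that one of the following cases applies.

**(A)** Each player has two actions, and $\bar R_i\ge P_i$ for both.

**(B)** Both $c_i$ are superadditive, and $\bar S_i\ge P_i$ for both.

In either case $\bar R_i\ge\max(P_i,\bar S_i)$. Define

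$$\kappa_i(x_i)=c_i\big((P_i-x_i)^+\big),\quad L_i=\kappa_i(S_i),\quad f_i(x_i)=U_i(x_i,\bar R_i),\quad \kappa_{i,l}=\kappa_i\big(f_i^l(\bar S_i)\big),$$

where $f_i^l$ is the $l$-th iterate. The sequence $\kappa_{i,l}$ is nonincreasing in $l$ and eventually zero. Label the players so that $L_1\le L_2$, and put

$$V=L_1+L_2+\min_{m\in\{0,1,\dots\}}\Big\{mL_1+\sum_{l\ge1}\max(\kappa_{1,l},\kappa_{2,l+m})\Big\},\qquad H=\min_i c_i\big((R_i-P_i)^+\big). \tag{3}$$

The number $V$ will measure how rarely the players learn to play $a$, and $H$ how long they then keep playing it.

The *position* of a state is the pair $x$ with $x_i=\min(Q_i^{a_i},P_i)$. By (2), $S\le x\le P$, where $S=(S_1,S_2)$ and $P=(P_1,P_2)$. The notation $x<P$ means strict inequality in both coordinates. For a position $x$ that occurs in $X$, let $\ell(x)$ be the least weight of an $N$-move from that position. Let $Y(x)$ be the set of states with position at least $x$, and put

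$$J(x)=\ell(x)+\kappa_1(x_1)+\kappa_2(x_2),\qquad \kappa(x)=\max_i\kappa_i(x_i).$$

**Lemma 2.**

(i) Suppose a move starts at position $x$, and a player $i$ with $x_i<P_i$ plays $a_i$. Its weight is at least $\ell(x)+\kappa_i(x_i)$. If its profile is $a$, its weight is at least $J(x)$.

(ii) Let $F\ne\emptyset$ be the set of states with prescribed coordinates $x_i<P_i$ for $i$ in a nonempty set $B$ of players. Let $\ell(F)$ be the least weight of an $N$-move from $F$. Then $F$ contains a rest state with $I\le\ell(F)$, and every move entering $F$ has weight at least $\ell(F)+\min_{i\in B}\kappa_i(x_i)$.

(iii) If $x_i>S_i$, then $\Phi(Y(x))\le\ell(x)+\kappa_i(x_i)$.

*Proof.* (i) In case (A), $N$ is greedy for $i$, so the starting state has $I\ge\ell(x)$. By (2), each player $h$ who plays $a_h$ pays at least $\kappa_h(x_h)$.

In case (B), take a player $h$ with $x_h<P_h$ who plays $a_h$. By superadditivity and (2), replacing her action with $N$ lowers the cost by at least $\kappa_h(x_h)$. Doing so for one or both players produces an $N$-move from the same state.

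(ii) By (i), every move leaving $F$ has at least the stated weight, which exceeds $\ell(F)$. The return path for a lightest $N$-move from $F$ therefore stays in $F$. The bound on entering moves follows from Lemma 1(ii).

(iii) If some coordinate of $x$ equals that of $P$, then $Y(x)$ contains no rest state. The return path must leave it, so $\Phi(Y(x))\le\ell(x)$. Otherwise (ii) gives a rest state with position $x$ and $I\le \ell(x)$. There, let $i$ play $a_i$ against $N$ and receive $S_i$. This move leaves $Y(x)$ at cost $\kappa_i(x_i)$. ∎

**Lemma 3.** $J(x)\ge\nu+L_1+L_2$ for every position $x\ne P$, and $\ell(P)\ge\Phi(Y(P))\ge\nu+V$.

*Proof.* I first define the cost that remains after $a$ is played at $x$. For a pair $x$ of grid points, let $x_i^+=\max(x_i,\bar S_i)$ and $f(x)=(f_1(x_1),f_2(x_2))$. Put

$$Z_0(x)=\sum_{l\ge1}\kappa\big(f^l(x^+)\big),\qquad Z_m(x)=mL_1+Z_0\big(S_1,f_2^m(x_2^+)\big)\quad(m\ge1),$$

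and $Z=\min_{m\ge0}Z_m$. Then $Z$ is a nonincreasing function of $x^+$, with $Z(P)=0$ and $V=L_1+L_2+Z(S)$.

For positions $x,x'$ with $f(x')\ge x$, I claim that

$$Z(x')\le\kappa(x)+Z(x),\qquad\text{and}\qquad Z(x')\le L_1+Z(x)\ \text{ if }x_1=S_1. \tag{4}$$

Indeed, $f(x'^+)\ge x^+$. This gives $Z_0(x')\le\kappa(x)+Z_0(x)$. It also gives $Z_{m+1}(x')\le L_1+Z_m(x)$ for $m\ge1$, and for $m=0$ when $x_1=S_1$. These bounds prove the second inequality, and the first when $\kappa(x)\ge L_1$. If $\kappa(x)<L_1$, the first $m$ terms of $Z_0(x)$ are each below $L_1$, and the others sum to at most $Z_m(x)-mL_1$. Then $Z(x)=Z_0(x)$, and the first inequality follows again.

Among positions other than $P$, choose $x$ to minimize $(J+Z,\;J,\;x_1+x_2)$ lexicographically. Suppose that $x\ne S$. Let $d$ be the largest $\kappa_j(x_j)$ over players $j$ whose opponent has $x_i>S_i$. Then $d=L_1$ if $x_1=S_1$, and $d=\kappa(x)$ otherwise, so $d>0$.

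By Lemma 2(iii), a move of weight at most $J(x)-d$ enters $Y(x)$. It starts at a position $x'\ne P$, and some player $i$ with $x_i'<x_i$ plays $a_i$. There are two cases.

*Case 1: the profile is $a$.* Then $f(x')\ge x$. Lemma 2(i) gives $J(x')\le J(x)-d$, and (4) gives $Z(x')\le Z(x)+d$. This contradicts the choice of $x$.

*Case 2: player $j$ does not play $a_j$.* Then $x_j'\ge x_j$. Also $x_i\le\bar S_i$. In case (A) this holds because $i$ receives at most $\bar S_i$, and in case (B) because $x_i\le P_i$. Hence $x'^+\ge x^+$ and $Z(x')\le Z(x)$.

Since $x_i>S_i$, we have $\kappa_j(x_j)\le d$, and Lemma 2(i) gives

$$J(x')\le J(x)-d+\kappa_j(x_j')\le J(x).$$

Equality throughout requires $x_j'=x_j$, because $c_j$ is strictly increasing. But then $x_1'+x_2'<x_1+x_2$. This is again a contradiction.

So the minimizer is $S$, and every position $x\ne P$ satisfies

$$J(x)+Z(x)\ge J(S)+Z(S)\ge\nu+V.$$

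The first assertion follows from $Z(x)\le Z(S)$.

Finally, take a move entering $Y(P)$ from $x'$. The same two cases, with $x=P$, show that $Z(x')=0$ and that the weight is at least $J(x')$. So $\Phi(Y(P))\ge\nu+V$. Lemma 2(iii) gives $\ell(P)\ge\Phi(Y(P))$. ∎

**Lemma 4.** $\ell(S)=\nu$ and $\rho(a)\le\nu+V-H$.

*Proof.* Lemma 3 gives $\ell(x)>\nu$ for every $x\ne S$. Hence $\ell(S)=\nu$ and $J(S)=\nu+L_1+L_2$.

Call $a_i$ against $N$ a *solo move* of $i$, and $a$ a *joint move*. At every position $x<P$, Lemma 2(ii) supplies a rest state where the solo move of $i$ has weight at most $J(x)-\kappa_j(x_j)$ and the joint move has weight at most $J(x)$. In Steps 1–3 below, moves from positions $x<P$ are always made at these rest states.

I use two estimates. First, if a move of weight $w$ changes the position to $x<P$, Lemma 2(ii) gives

$$J(x)\le w+\kappa(x). \tag{5}$$

Second, if a move of weight $w$ changes the second coordinate to $x_2$, and $\kappa_2(x_2)\ge L_1$, then

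$$J(S_1,x_2)\le w+L_1. \tag{6}$$

To prove (6), let $F$ be the set of states with second coordinate $x_2$. By Lemma 2(ii), $\ell(F)\le w-\kappa_2(x_2)$, and $F$ contains a rest state with $I\le\ell(F)$. It suffices to show that its first coordinate $x_1$ is $S_1$. If it is not, a solo move of player 1 with the worst payoff leads to $x'=(x_1',x_2)$ with $x_1'<x_1$. Since $\kappa_1(x_1')\le L_1\le\kappa_2(x_2)$, Lemma 2(ii) gives

$$\ell(x')\le\ell(F)+\kappa_1(x_1)-\kappa_1(x_1')<\ell(F),$$

which is impossible.

In the remaining steps all moves have best payoffs.

*Step 1: solo moves.* Repeated payoffs $\bar S_i$ take the value $S_i$ through an increasing sequence. Let $s_i$ be its largest term below $P_i$. Order the solo moves that lead from $S$ to $s=(s_1,s_2)$ so that the mover's $\kappa_i$ after the move is nonincreasing along the list.

Consider one such move, by $i$, from $x$ to $x'$. If $\kappa_j(x_j)\ge\kappa_i(x_i')$, then (5) gives $J(x')\le J(x)$. Otherwise $j$ has not moved yet, so $x_j=S_j$ and $L_j<\kappa_i(x_i')\le L_i$. Then $j=1$, and (6) gives $J(x')\le J(x)$. Therefore $J(s)\le\nu+L_1+L_2$.

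Note that $\kappa_i(f_i^l(s_i))=\kappa_{i,l}$ for $l\ge1$. If $\bar S_i<P_i$, this holds because $s_i=\bar S_i$. Otherwise $f_i(s_i)\ge U_i(s_i,\bar S_i)\ge P_i$, and both sides vanish.

*Step 2: restarts.* Let $m$ be the smallest minimizer in (3). If $m\ge1$, then $\kappa_{2,m}>L_1$, since otherwise $m-1$ would do at least as well. Repeat the following $m$ times: make a joint move, apply (6), and raise the first coordinate from $S_1$ to $s_1$ by solo moves. By (5), these solo moves do not raise $J$. Hence

$$J\big(s_1,f_2^m(s_2)\big)\le\nu+L_1+L_2+mL_1.$$

*Step 3: joint moves.* Now make only joint moves. After the $l$-th, the next can be made with a weight that is higher by at most $\max(\kappa_{1,l},\kappa_{2,l+m})$. While the position satisfies $x<P$, this follows from (5). Afterwards, continue from the state just reached. The values of all other actions are those of the last rest state, so the cost is $\kappa_1(x_1)+\kappa_2(x_2)=\kappa(x)$, and Lemma 1(i) applies.

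All these joint moves have weight at most $\nu+V$, which finishes the proof if $H=0$. If $H>0$, they eventually enter the set

$$Y=\{g:\ Q_i^{a_i}\ge R_i\text{ and }Q_i^b\le P_i\text{ for both }i\text{ and all }b\ne a_i\}.$$

On $Y$ the profile $a$ is greedy, and playing it keeps the state in $Y$. Every other profile costs at least $H$. By Lemma 1(ii), some state of $Y$ has $I\le\nu+V-H$. ∎

**Proposition 1.** Under the assumptions of this subsection, $\nu\ge H-V$, with equality if and only if $a$ is stable.

*Proof.* Lemma 4 gives the inequality and shows that equality implies stability. Conversely, let $a$ be stable and take the state in Lemma 1(iv). Since $a$ is greedy there, (2) shows that the position is $P$ and that some $N$-move has weight at most $H$. Lemma 3 gives $\nu+V\le H$. ∎

## 4. Prisoner's dilemma

Let each action set be $\{C,N\}$, and use the notation of Section 3.2 with $a=(C,C)$.

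**Assumption 2.** For each $i$, $\bar R_i\ge P_i$. Moreover, when $i$ alone defects, there is a positive probability that she receives some payoff $T_i>R_i$ while $j$ receives $S_j$.

Given Assumption 1, this holds if the worst payoffs form a prisoner's dilemma. It also holds if the expected payoffs form one and the players' payoffs are independent given the profile.

**Lemma 5.** Under Assumption 2, if both $c_i$ are strictly increasing, the return property holds.

*Proof.* Use the worst payoffs at symmetric profiles, and the pair $(T_i,S_j)$ when $i$ alone defects. Call a state *cooperative* if $Q_i^C=R_i\ge Q_i^N$ for both players. At such a state put $h_i=c_i(R_i-Q_i^N)$.

Start with the given $N$-move of weight $w$, and continue as follows. At a cooperative state, the player with the smaller $h_i$ defects and the other cooperates; player 1 defects if $h_1=h_2$. At every other state both play greedily, breaking ties in favor of $C$.

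I first show by induction that all weights are at most $w$. For greedy moves this is Lemma 1(i). At a cooperative state $g$, let $Y$ be the set of states with the same $N$-values as $g$ and with $Q_i^C\ge R_i$ for both players. On $Y$ the profile $(C,C)$ is greedy, keeps the state in $Y$, and leads to $g$ under worst payoffs. So $g$ minimizes $I$ on $Y$, and the prescribed move is a lightest $N$-move from $Y$. The path either began in $Y$ or has entered it. In both cases some $N$-move from $Y$ has weight at most $w$, in the second case by Lemma 1(ii).

The path eventually runs around a cycle. Put

$$m_i=\min(Q_i^C,Q_i^N),\qquad \Psi=\max_i c_i\big((R_i-m_i)^+\big).$$

A greedy action never raises $m_i$, and at every step a player who attains $\Psi$ plays greedily. So $\Psi$ is nondecreasing, and hence constant on the cycle.

Suppose the cycle contains a cooperative state $g$, at which $i$ defects. I claim that $j$ cooperates forever after. As long as she has done so, three facts hold.

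- The value $Q_j^N$ is unchanged.
- We have $Q_j^C\ge Q_j^N$, since otherwise $\Psi$ would have risen.
- The value $Q_i^N$ is strictly above its level at $g$, since it moves only toward $T_i>R_i$.

By the second fact, $j$ cooperates at states that are not cooperative. By the first and third, $h_i<h_j$ at later cooperative states, so she cooperates there too. This proves the claim. The third fact then rules out a return to $g$, a contradiction.

All moves on the cycle are therefore greedy, and both $m_i$ are constant on it. A player who plays $C$ has $Q_i^N=m_i$. She still has $Q_i^C\ge m_i$ afterwards, so she plays $C$ again. Thus a single profile is repeated, and the values of its actions equal its payoffs.

This profile is not $(C,C)$, since the state would be cooperative. It is not asymmetric, since the cooperator would have $Q_i^C=S_i<Q_i^N$. So it is $(N,N)$, and by the tie rule the state is a rest state. ∎

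**Proposition 2 (main result).** Suppose Assumptions 1 and 2 hold. For any updating and choice rules as in Section 2, let $V$ and $H$ be given by (3). Then

$$\rho(N,N)=\nu=(H-V)^+,\qquad \rho(C,N)=\nu+L_1,\qquad \rho(N,C)=\nu+L_2,$$

$$\rho(C,C)=\nu+\min(L_1+L_2,\;V-H).$$

In particular, as $\beta\to0$:

(i) if $V<H$, the frequency of $(C,C)$ tends to one;

(ii) if $V>H$, the frequency of $(N,N)$ tends to one;

(iii) if $V=H$, exactly these two profiles are stable.

*Proof.* First let the $c_i$ be strictly increasing. By Lemma 5, Section 3.2 applies in case (A), and $\rho(N,N)=\nu$. By Lemmas 2(ii) and 4, the rest state with position $S$ has $I\le\nu$. The moves from that state, together with the bound in Lemma 4, give the stated values as upper bounds for the other three profiles.

For the lower bounds, consider a state $g$ with position $x\ne P$. Some player has $N$ as her greedy action, so $I(g)\ge\ell(x)$. By Lemma 3, a move from $g$ in which the set $B$ of players cooperates has weight at least

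$$J(x)-\sum_{j\notin B}\kappa_j(x_j)\ge\nu+\sum_{i\in B}L_i.$$

Now let $g$ have position $P$. Its $N$-moves have weight at least $\nu+V\ge\nu+L_1+L_2$. From $g$, play $(C,C)$ with worst payoffs for as long as it is greedy. The path either leaves $Y(P)$, or reaches a state of $Y(P)$ with a greedy $N$-move, or reaches a cooperative state, where an $N$-move costs at most $H$. In each case Lemma 3 gives $I(g)+H\ge\nu+V$. This completes the lower bounds. Since $\min_a\rho(a)=0$, it follows that $\nu=(H-V)^+$.

For general $c_i$, use the costs $c_i(d)+\eta d/(P_i-S_i)$ with $\eta>0$, and choice probabilities proportional to $\exp(-\text{cost}/\beta)$. These costs are strictly increasing and preserve $L_1\le L_2$. The quantities $\rho$, $L_i$, $V$ and $H$ are continuous in $\eta$, so the identities persist as $\eta\to0$. ∎

**Corollary 1.** Under Assumptions 1 and 2, ε-greedy learners defect in the limit.

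*Proof.* Here $V\ge2>1\ge H$. ∎

For the next corollary, take a symmetric prisoner's dilemma with scalar payoffs $S<P<R<T$. Add independent or common shocks whose distribution does not depend on the profile. Each shock has range $\sigma\ge0$, meaning its largest value minus its smallest.

**Corollary 2.** Let both players use logit choice at temperature $k\beta$.

(i) Suppose both are Q-learners with rate $\alpha$, and let $\Delta$ be given by (1). On all sufficiently fine grids, the only stable profile is $(C,C)$ if $\Delta<0$, and $(N,N)$ if $\Delta>0$.

(ii) Suppose $\sigma\ge P-S$. For all grids and updating rules, the only stable profile is $(C,C)$ if $R-P>2(P-S)$, and $(N,N)$ if $R-P<2(P-S)$.

*Proof.* We have $kL_1=kL_2=P-S$ and $kH=R-P$. Since $\kappa_{2,m}\le L_1$ for every $m$, the minimum in (3) is attained at $m=0$.

Without rounding, $f_i^l(\bar S_i)=\bar R_i-(1-\alpha)^l(R-S)$, and $k\kappa_{i,l}$ is the $l$-th term of the sum in (1). Rounding raises this iterate by at most $l$ times the mesh. The number of nonzero terms is bounded independently of the grid, so $k(V-H)\to\Delta$ as the mesh vanishes. In (ii), every $\kappa_{i,l}$ is zero. ∎

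If $\sigma<P-S$, then $\Delta\to\infty$ as $\alpha\to0$. So when $R-P>2(P-S)$, the noise level $P-S$ is exactly where slow learning stops preventing cooperation.

Proposition 2 also changes the deterministic threshold. In the present notation, Proposition 2 of Dolgopolov (2021) compares $H$ with $L_1+L_2+\sum_{l\ge1}(\kappa_{1,l}+\kappa_{2,l})$. Formula (3) differs in two ways.

First, it has a maximum in place of a sum. A joint experiment only has to occur before the next solo experiment, which is Ellison's adjustment.

Second, it allows restarts. The player who experiments more often may lose her progress while her opponent keeps hers. Each further success of the opponent then costs only $L_1$.

Restarts alone can reverse the prediction. Take deterministic payoffs $S=0$, $P=0.1$, $R=1$, $T>1$, and logit Q-learners with $(\alpha_1,k_1)=(1,4)$ and $(\alpha_2,k_2)=(0.025,1)$. In the limit of fine grids,

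$$L_1=0.025,\quad L_2=0.1,\quad H=0.225,\quad \kappa_{1,l}=0,\quad \kappa_{2,l}=(0.975^l-0.9)^+\quad(l\ge1).$$

The earlier formula and the choice $m=0$ both give about $0.281$, which suggests defection. The minimum is at $m=3$, where $V\approx0.204<H$. These learners cooperate.

## 5. Games with many actions

Return to arbitrary finite action sets. Call the noise *wide* if the players' payoffs are independent given the profile and, for each $i$,

$$M_i:=\min_{b,b'}\bar\pi_i(b,b')>\max_{b,b'}\underline\pi_i(b,b').$$

Independent additive shocks are wide when their range exceeds the spread of the underlying payoffs. The extreme shocks may have arbitrarily small positive probability.

**Lemma 6.** If the noise is wide, the return property holds.

*Proof.* Take a move of weight $w$ in which $i$ plays $N$, and give it the best payoffs. Follow the closed path from Lemma 1(iii) until $i$ next plays $N$. Give that move the best payoffs, and repeat. All weights are at most $w$. The value $Q_i^N$ moves only toward payoffs of at least $M_i$, so eventually $Q_i^N\ge M_i$.

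From then on let both players act greedily, breaking ties against $N$. Give $i$ her best payoff whenever she plays $N$, and let all other payoffs be worst. Whenever $i$ plays $b\ne N$, its value is at least $M_i$ and therefore falls. This can happen only finitely often, so eventually $i$ always plays $N$.

After that, whenever $j$ plays $b\ne N$, its value is at least $P_j>\underline\pi_j(b,N)$ and falls. So $j$ also ends up playing $N$, and $Q_j^N$ reaches $P_j$, strictly above her other values. By (2), $N$ remains her only greedy action from then on.

Now make all payoffs worst. The argument just given for $j$ applies to $i$, and the path reaches a rest state. ∎

**Proposition 3.** Suppose Assumption 1 holds, the noise is wide, and both $c_i$ are superadditive, as under logit choice. For all updating rules as in Section 2, the stable profiles are exactly the maximizers of

$$\Lambda(a)=\min_i c_i\Big(\big(\underline\pi_i(a_i,a_j)-P_i\big)^+\Big)-\sum_i c_i\big(P_i-\underline\pi_i(a_i,N)\big).$$

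*Proof.* Some profile is stable. It therefore suffices to show that $\Lambda(a)\le\nu$ for every $a$, with equality exactly when $a$ is stable.

For $(N,N)$ this follows from $\Lambda(N,N)=0$ and $\rho(N,N)=\nu$.

If exactly one player uses an action $b\ne N$, then $\Lambda(a)<0$. The profile is not stable, because Lemma 1(iv) would make $b$ greedy with a value below $P_i$.

If neither player uses $N$, case (B) of Section 3.2 applies, since superadditive costs are strictly increasing and Lemma 6 holds. All $\kappa_{i,l}$ vanish, so $H-V=\Lambda(a)$. Proposition 1 completes the proof. ∎

Consider a differentiated Bertrand duopoly with profits $p_i(1-p_i+\theta p_j)$, where $0<\theta<1$. The Nash price is $p^N=1/(2-\theta)$, and the joint monopoly price is $p^M=1/(2-2\theta)$.

**Corollary 3.** Let the firms choose from a common finite list of prices whose lowest element is $p^N$. Let profits be subject to wide additive shocks whose distribution does not depend on prices. If both firms use logit choice at temperature $k\beta$, then, whatever their learning rates, the stable profiles are the pairs $(p,p)$ in which $p$ is a listed price nearest to

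$$p^N+\frac{1-\theta}{3-\theta}\,(p^M-p^N).$$

*Proof.* Put $z_i=p_i-p^N$. The gain of firm $i$ over its Nash profit is

$$G_i=-z_i^2+\theta z_iz_j+\theta p^Nz_j.$$

So Assumption 1 holds with $N=p^N$, and $k\Lambda=(\min_iG_i)^+-z_1^2-z_2^2$. Dropping the positive part changes only negative values, and so it leaves the maximizers unchanged.

Let $\lambda(z)=\theta p^Nz-(3-\theta)z^2$. Bounding the minimum by the average and using $2z_1z_2\le z_1^2+z_2^2$ gives

$$\min_iG_i-z_1^2-z_2^2\le\tfrac12\big(\lambda(z_1)+\lambda(z_2)\big),$$

with equality exactly when $z_1=z_2$. The parabola $\lambda$ peaks at $\theta p^N/(2(3-\theta))$, and $p^M-p^N=\theta p^N/(2(1-\theta))$. ∎

## 6. Conclusion

In the games studied here, the stable profiles depend on the payoff distributions only through their extremes. Worst payoffs determine how long cooperation lasts, and best payoffs determine how quickly the value of cooperating can rise. Additive noise leaves the first effect unchanged and strengthens the second. Under logit choice and enough noise, a cap on learning rates therefore does nothing to prevent collusion.

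The limit is taken with the grid and the payoff distributions fixed, and I claim no uniformity in either. Unbounded shocks and discounting are not covered. Proposition 3 also leaves open games with narrow or no noise, and games with actions that harm the opponent more than the Nash action does, such as prices below $p^N$.
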